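# Tight Drift Bounds for Unsupervised Cross-Domain Mapping with IPMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti, Benaim and Wolf bound the risk of an unsupervised mapping $h$ by its discrepancy when the residual $h-y$ from the target mapping is the gradient of a smooth discriminator. Such a mapping is one gradient step away from $y$. We determine what becomes of their bound when training continues.

If a run of duration $T\ge1$ starts at $y$ and keeps its discrepancy below $\epsilon$, its risk is $O(\epsilon T^2)$. We prove a matching lower bound for every smooth positive target density on a smooth convex body of dimension at least two, and we find the exact speed of the drift. (i) For $1\ll T\ll\epsilon^{-1/2}$, the attainable residuals, divided by $T\sqrt{2\epsilon}$, converge to the unit ball of the incompressible vector fields. These fields are orthogonal to all discriminator gradients. (ii) The endpoint of a short solution of the incompressible Euler equations, of length $L$, is reached in minimal time $(1+o(1))L/\sqrt{2\epsilon}$, and every fastest run follows the fluid.

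Every wrong alignment is reachable in time $O(\epsilon^{-1/2})$. A decreasing bound $\epsilon(t)$ on the discrepancy forces the mapping to converge if and only if $\int^\infty\sqrt{\epsilon(t)}\,dt<\infty$.

## 1 Introduction

In unsupervised cross-domain mapping, a learner sees unpaired samples from $D_A$ and from $D_B=y\circ D_A$, and tries to recover $y$. Adversarial methods push the distribution $h\circ D_A$ towards $D_B$. Their objective cannot separate $y$ from $\Pi\circ y$ when $\Pi$ preserves $D_B$.

Galanti et al. (2018) nevertheless derive a risk bound from the discrepancy, measured by an integral probability metric (IPM). The bound contains an approximation term $\mathcal K$, the distance from the residual $h-y$ to the gradients of discriminators. They argue that $\mathcal K$ is small for rich discriminators. Following Benaim et al. (2018), they use the remaining terms to decide when training should stop.

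The condition $\mathcal K=0$ says that $h$ is obtained from $y$ by one step along a discriminator gradient. Training consists of many such steps. One may therefore hope for a stronger statement: once a generator is aligned, it stays aligned as long as its discrepancy stays small. We show that this is true for a time of order $\epsilon^{-1/2}$, where $\epsilon$ is the discrepancy, and false afterwards.

The reason is that a discriminator can send a short wave through the generated distribution. The wave gathers the samples into thin sheets and carries the sheets along. Sheets at spacing $4\ell$ cost only $\ell^2/2$ in discrepancy, yet they move at speed $\ell$. When the wave is switched off, the target distribution is restored and the samples have moved. We show that such waves can imitate any smooth incompressible flow, and that nothing imitates it faster.

Later work on the alignment problem describes the set of exact solutions (Moriakov et al., 2020) or adds assumptions that single one out (de Bézenac et al., 2019; Shrestha and Fu, 2024; Shrestha et al., 2026). It does not bound the motion of a generator along that set. Adversarial training is known to cycle (Arora et al., 2017; Mescheder et al., 2018), but these results concern the generated distribution rather than the correspondence between the domains.

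The closest work is geometric. In the framework of Otto (2001), gradient fields that move a distribution around a closed loop can permute its points. Abdelgalil and Georgiou (2024) determine this holonomy for Gaussian distributions and linear maps, and study the shortest loops that realize it. Abdelgalil and Georgiou (2026) treat reachability for smooth maps. That drift is possible is therefore known. To our knowledge, its speed under a bound on the discrepancy has not been determined.

## 2 Contributions

1. Thm. 1 bounds the drift by the discrepancies observed during training. It is dimension free, has no approximation term, and also covers gradient descent on smooth parametric generators.
2. Thm. 2 shows that the order $\epsilon T^2$ cannot be improved for any target in the smooth setting of Sec. 4. It identifies the limiting set of residuals exactly.
3. Thm. 3 finds the exact time needed to reach the endpoint of a short Euler flow, and the runs that achieve it.
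4. Thm. 4 shows that all alignments are reachable on the same time scale. Cor. 5 gives an integral test for the convergence of the mapping. Prop. 6 shows that gradient descent-ascent attains the worst-case order.

Several ideas are borrowed. Thm. 1 combines the Taylor argument of Galanti et al. (2018) with the usual analysis of online gradient descent (Zinkevich, 2003). The constant $\sqrt2$ is that of the interpolation inequality of Landau (1913). Transport by waves goes back to Stokes (1847), and localized oscillations are the basic tool of convex integration (Nash, 1954). The last step in the proof of Thm. 3 is the minimality argument of Brenier (1989). The use of permutations of cubes in Thm. 4 follows Shnirelman (1985). The main new ingredients are an energy inequality (Lem. 8) and a construction that attains it (Lem. 9).

## 3 Background

### 3.1 Terminology and Notations

The target space $\mathcal X\subset\mathbb R^M$ is compact and convex. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(D_A)$ or $L^2(D_B)$, according to the domain. The risk is $R[h,y]=\|h-y\|^2$. For $d\in C^2(\mathcal X)$, $\beta(d)$ is the maximum over $\mathcal X$ of the operator norm of the Hessian of $d$. An *alignment* is a map $\Pi\circ y$, where $\Pi$ is measurable and preserves $D_B$.

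### 3.2 IPMs and the One-Step Bound

For a symmetric class $\mathcal C$ of discriminators, let
$$F_d(h):=\mathbb E_{D_A}[d\circ h]-\mathbb E_{D_B}[d],\qquad \rho(h):=\sup_{d\in\mathcal C}F_d(h).$$
We call $\rho(h)$ the discrepancy of $h$. The key lemma of Galanti et al. (2018, App. A.2) implies that, for $d\in\mathcal C$ with $\beta(d)\le1$,
$$R[h,y]\le 2\rho(h)+2\,\mathrm{diam}(\mathcal X)\,\mathcal K(h,d;y),\qquad \mathcal K(h,d;y):=\mathbb E_{D_A}\big|\nabla d(y)-(h-y)\big|.\tag{1}$$
Their main theorem applies Eq. 1 to the best member of the set $\mathcal P$ of possible outputs of an algorithm. For an output $h_1$, it then adds the term $\sup_{h_2\in\mathcal P}R[h_1,h_2]$ and sampling errors.

### 3.3 Incompressible Fields

Suppose that $\mathcal X$ has a smooth boundary and that $D_B$ has a smooth positive density $p$ on $\mathcal X$. A smooth field $w$ is *incompressible* if $\mathrm{div}(pw)=0$ and $w$ is tangent to $\partial\mathcal X$. Its flow preserves $D_B$.

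Let $\mathcal V$ be the closure of these fields in $L^2(D_B)$. By the Helmholtz decomposition (Temam, 1977, Ch. I, applied to $pw$), $\mathcal V$ is the orthogonal complement of the gradients of smooth functions. It is nontrivial when $M\ge2$.

## 4 Problem Setup

A *run* of duration $T$ is a family of maps $h_t:\mathcal X_A\to\mathcal X$ such that
$$\dot h_t(x)=-\nabla d_t(h_t(x)),\qquad d_t\in\mathcal C,\quad 0\le t\le T,\tag{2}$$
where $t\mapsto\nabla d_t$ is piecewise continuous in the uniform norm. It is an *$\epsilon$-run* if $\rho(h_t)\le\epsilon$ for all $t$.

Eq. 2 is gradient descent on the generator's loss $F_{d_t}$ in function space. It is a standard model of adversarial training with an unrestricted generator (Nitanda and Suzuki, 2018; Franceschi et al., 2023). The duration corresponds to the learning rate times the number of iterations. As in Eq. 1, nothing is assumed about how the discriminators are chosen.

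**The smooth setting.** Thms. 2–4 and Cor. 5 assume that $M\ge2$, that $\mathcal X$ and $p$ are as in Sec. 3.3, and that $\mathcal C$ is
$$\mathcal C_*:=\{d\in C^2(\mathcal X):\ |d|\le1,\ |\nabla d|\le1,\ \beta(d)\le1\}.$$
We denote by $\mathcal P_{\epsilon,T}$ the set of endpoints of $\epsilon$-runs of duration $T$ with $h_0=y$. A run may idle by using $d_t=0$, so this set grows with $T$.

In a run that starts at $y$, the value $h_t(x)$ depends only on $y(x)$. We therefore regard $h_t$ as a map on $\mathcal X$, and identify $y$ with the identity map $\mathrm{Id}$.

## 5 Risk Bounds Along the Training Path

### 5.1 The Upper Bound

**Theorem 1 (Drift Bound).** *Let $D_A$ and $D_B$ be arbitrary, and let $\mathcal C$ be symmetric.*

*(a) If $\beta(d)\le1$ for all $d\in\mathcal C$, then every run satisfies*
$$\|h_T-h_0\|\le3\sum_{j=0}^{\lceil T\rceil-1}\ \sup_{j\le t\le\min(j+1,T)}\sqrt{\rho(h_t)}.$$
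*In particular, an $\epsilon$-run satisfies $\sqrt{R[h_T,y]}\le\sqrt{R[h_0,y]}+3\sqrt\epsilon\,\lceil T\rceil$.*

*(b) Let $h_\theta$ be a parametric generator such that $\theta\mapsto F_d(h_\theta)$ has a $\beta_0$-Lipschitz gradient for every $d\in\mathcal C$. Let $\theta_{i+1}=\theta_i-\eta_i\nabla_\theta F_{d_i}(h_{\theta_i})$, where $d_i\in\mathcal C$ and $0<\eta_i\le1/\beta_0$. If $\rho(h_{\theta_i})\le\epsilon$ for all $i\le k$, then*
$$|\theta_k-\theta_0|\le6\sqrt{\epsilon/\beta_0}\,\Big(1+\beta_0\sum_{i<k}\eta_i\Big).$$

The distributions may be empirical, in which case the bound involves only the training data. All proofs are in Appendix A.

### 5.2 The Lower Bounds

The first lower bound describes the errors that training can create while the drift is still small.

**Theorem 2 (Attainable Residuals).** *In the smooth setting, let $T\to\infty$ and $\epsilon T^2\to0$. Consider the rescaled residuals $(h-y)/(T\sqrt{2\epsilon})$ of the maps $h\in\mathcal P_{\epsilon,T}$.*

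*(a) Every $v\in\mathcal V$ with $\|v\|\le1$ is a limit in norm of rescaled residuals of maps with $\rho(h)=0$.*

*(b) Every weak limit point $v$ of rescaled residuals belongs to $\mathcal V$ and has $\|v\|\le1$.*

*(c) The worst-case risk satisfies*
$$(2-o(1))\,\epsilon T^2\le\sup_{h\in\mathcal P_{\epsilon,T}}R[h,y]\le(2(e-1)+o(1))\,\epsilon T^2.$$

Thus the alignment can move in every incompressible direction at the same top speed, measured in $L^2(D_B)$. The geodesics of this metric are the motions of an ideal fluid (Arnold, 1966). The next theorem shows that short geodesics are optimal among all runs, including runs that resemble no smooth flow.

**Theorem 3 (The Fastest Runs).** *In the smooth setting, let $w(\tau,\cdot)$, $\tau\in[0,1]$, be a nonzero smooth incompressible solution of the Euler equations*
$$\partial_\tau w+(w\cdot\nabla)w=-\nabla P,$$
*such that $w(\tau,\cdot)$ is $1$-Lipschitz and $\beta(P(\tau,\cdot))\le1$ for all $\tau$. Let $\Phi_\tau$ be its flow, and let $L=\|w(\tau,\cdot)\|$, which does not depend on $\tau$. As $\epsilon\to0$:*

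*(a) There are $\epsilon$-runs from $y$, of duration $T=L/\sqrt{2\epsilon}$, with $\|h_T-\Phi_1\circ y\|\to0$.*

*(b) Any $\epsilon$-runs from $y$ with $\|h_T-\Phi_1\circ y\|\to0$ satisfy $\liminf T\sqrt{2\epsilon}\ge L$. If $T\sqrt{2\epsilon}\to L$, then*
$$\sup_{\tau\in[0,1]}\|h_{\tau T}-\Phi_\tau\circ y\|\to0.$$

Every smooth solution meets the two size conditions after it is restricted to a short interval and time is rescaled. For example, let $D_B$ be a radial distribution on the unit disk. Rotating the alignment by an angle $0<\alpha\le1$ takes time $(1+o(1))\,\alpha\sqrt{\mathbb E_{D_B}|b|^2/(2\epsilon)}$.

On the same time scale, nothing of the initial alignment need remain.

**Theorem 4 (All Alignments).** *In the smooth setting, there is a constant $L_*$, depending only on $D_B$, with the following property. For every alignment $\Pi\circ y$, every $\delta>0$ and all sufficiently small $\epsilon$, some $\epsilon$-run from $y$ of duration $T=L_*/\sqrt{2\epsilon}$ has $\|h_T-\Pi\circ y\|\le\delta$.*

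### 5.3 Analyzing the Bounds

**The first term of the original bound.** By Thm. 2(c), there are $T_0,c_0>0$ such that the worst-case risk is at least $\epsilon T^2$ whenever $T\ge T_0$ and $\epsilon T^2\le c_0$. Longer runs can idle. With Thm. 1, this gives, for small $\epsilon$ and all $T\ge T_0$,
$$\sup_{h\in\mathcal P_{\epsilon,T}}R[h,y]=\Theta\big(\min(1,\epsilon T^2)\big).$$
Since $y\in\mathcal P_{\epsilon,T}$, the term $\sup_{h_2\in\mathcal P_{\epsilon,T}}R[h_1,h_2]$ has the same order for every $h_1\in\mathcal P_{\epsilon,T}$.

**The approximation term.** Take a bounded $v\ne0$ in Thm. 2(a), and the corresponding maps $h$. Since $v$ is orthogonal to gradients, every $d\in C^1(\mathcal X)$ satisfies
$$\sup|v|\cdot\mathcal K(h,d;y)\ge\langle h-y-\nabla d,v\rangle=\langle h-y,v\rangle=(1-o(1))\,\|v\|\sqrt{R[h,y]}.$$
No discriminator improves on $d=0$ by more than a constant factor. This holds although $h$ was produced from $y$ entirely by discriminator gradients.

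## 6 Consequences of the Bounds

### 6.1 When the Discrepancy Forces Convergence

**Corollary 5.** *In the smooth setting, let $\epsilon(t)>0$ decrease to zero. Consider infinite runs with $\rho(h_t)\le\epsilon(t)$ for all $t$.*

*(a) If $\int_0^\infty\sqrt{\epsilon(t)}\,dt<\infty$, then every such run converges, and $\|h_\infty-h_t\|\le3\int_{t-1}^\infty\sqrt{\epsilon(s)}\,ds$ for $t\ge1$.*

*(b) Otherwise, there is such a run that starts at $y$ and has every alignment as an accumulation point.*

In particular, a discrepancy that decays like $1/t^2$ does not make a stopping rule unnecessary, even with unlimited data and a perfect initialization.

### 6.2 Drift under Gradient Descent-Ascent

The discriminators in Sec. 5.2 are chosen to cause drift. The following exact solution shows that a trained discriminator can cause drift of the same order.

**Proposition 6.** *Let $\mathcal X$ be the unit disk and let $D_B$ be uniform on its boundary. There are absolute constants $c,C>0$ such that, for every integer $n\ge1$, there is a two-parameter linear family of discriminators with the following property. Continuous-time gradient descent-ascent on $F_d(h)$, with constant learning rates, has a solution for which, at all times $t\ge0$:*

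- *$d_t\in\mathcal C_*$, and the discrepancy of $h_t$ with respect to all of $\mathcal C_*$ is at most $C/n^2$;*
- *$h_t$ is uniformly within $C/n$ of $y$ followed by a rotation through the angle $ct/n$.*

## 7 Conclusions

The one-step inequality of Galanti et al. (2018) extends to a whole training run at the price of a factor $T^2$. In the smooth setting, no target distribution avoids this price. The excess error is an incompressible motion, which the discrepancy does not detect and discriminator gradients do not approximate.

Two limitations remain. Thms. 2–4 concern the function-space dynamics with worst-case discriminators, and Prop. 6 concerns one solution of descent-ascent. They do not give the drift of a typical run with a given architecture. Also, the speed $\sqrt{2\epsilon}$ is exact in Thm. 2(a,b) and Thm. 3, but the constant in Thm. 2(c) is only located between $2$ and $2(e-1)$. Any excess over $2$ must come from rescaled residuals that converge weakly but not in norm.

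## Appendix A. Proofs of the Main Results

Throughout, $\ell:=\sqrt{2\epsilon}$. Lems. 8–10 assume the smooth setting.

### A.1 Useful Lemmas

**Lemma 7.** *Let $\mathcal C$ be symmetric, with $\beta(d)\le1$ for all $d\in\mathcal C$. For any run and any maps $u^+,u^-$ into $\mathcal X$,*
$$\langle\dot h_r,u^+-u^-\rangle\le\rho(u^+)+\rho(u^-)+\tfrac12\|u^+-h_r\|^2+\tfrac12\|u^--h_r\|^2.\tag{3}$$
*If the discrepancy is at most $\epsilon$ on $[t,t+s]$, where $s\le1$, then $\|h_{t+s}-h_t\|\le3\sqrt\epsilon$.*

**Proof.** Since $\mathcal X$ is convex, Taylor's theorem and Eq. 2 give
$$\big|F_{d_r}(u)-F_{d_r}(h_r)+\langle\dot h_r,u-h_r\rangle\big|\le\tfrac12\|u-h_r\|^2.$$
Subtract the cases $u=u^+$ and $u=u^-$, and use $|F_{d_r}|\le\rho$. This gives Eq. 3.

Now take $u^+=h_r$ and $u^-=h_t$. The function $f(r)=\|h_r-h_t\|^2$ satisfies $f'\le4\epsilon+f$ and $f(t)=0$. Hence $f(t+s)\le4(e-1)\epsilon\le9\epsilon$. ∎

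The next lemma sharpens this estimate by moving the comparison maps along an incompressible field.

**Lemma 8 (Energy Inequality).** *Let $w$ be smooth on $[0,1]\times\mathcal X$, with $w(\tau,\cdot)$ incompressible for every $\tau$. Consider an $\epsilon$-run with $\ell\le1\le T$, extended by idling after time $T$. Set*
$$V_t=\frac{h_{t+1}-h_t}{\ell},\qquad W_t=w(\min(t/T,1),h_t).$$
*Then*
$$\frac1T\int_0^T\Big[2\langle V_t,W_t\rangle-\|W_t\|^2+\frac{\|V_t-W_t\|^2}{e-1}\Big]dt\le1+C\Big(\ell+\frac1T\Big),$$
*where $C$ depends only on a bound on the $C^2$ norm of $w$.*

**Proof.** Errors of maps are measured in $L^2$. For $s\in[0,1]$, put
$$\Delta_{t,s}=(h_{t+s}-h_t)/\ell-sW_t.$$
These maps have bounded norm by Lem. 7.

*One window.* Fix $t\in[0,T]$ and $S\in[0,1]$, and write $\Delta_s=\Delta_{t,s}$ and $W=W_t$. Let $\phi_\sigma$ be the flow of the frozen field $w(t/T,\cdot)$. For $|\sigma|\le\ell$, this map preserves $D_B$ and is within $O(\ell)$ of the identity in $C^2$. Therefore $d\circ\phi_\sigma\in(1+O(\ell))\,\mathcal C_*$ for $d\in\mathcal C_*$, and
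$$\rho(\phi_\sigma\circ h_r)\le\ell^2/2+O(\ell^3)\quad\text{for all }r.$$

For $s\in[0,S]$, apply Eq. 3 at time $r=t+s$ with
$$u_s^-=\phi_{(s-1)\ell}\circ h_t,\qquad u_s^+=\phi_{(s-S+1)\ell}\circ h_{t+S}.$$
Both maps are within $O(\ell)$ of $h_t$, so $\partial_su_s^\pm=\ell W+O(\ell^2)$. Expanding the flows,
$$h_{t+s}-u_s^-=\ell(\Delta_s+W)+O(\ell^2),\qquad u_s^+-h_{t+s}=\ell(\Delta_S-\Delta_s+W)+O(\ell^2).$$
Thus $u_s^+-u_s^-=\ell(\Delta_S+2W)+r_s$, where both $r_s$ and $\partial_sr_s$ are $O(\ell^2)$. Integration by parts and Lem. 7 give
$$\int_0^S\langle\dot h_{t+s},r_s\rangle\,ds=\langle h_{t+S}-h_t,r_S\rangle-\int_0^S\langle h_{t+s}-h_t,\partial_sr_s\rangle\,ds=O(\ell^3).$$
The left side of Eq. 3 therefore integrates to $\ell^2\langle\Delta_S+SW,\Delta_S+2W\rangle+O(\ell^3)$. Integrating the right side, dividing by $\ell^2$ and cancelling terms, we obtain
$$\|\Delta_S\|^2+2\langle\Delta_S,W\rangle+S\|W\|^2\le S+\frac12\int_0^S\big(\|\Delta_s\|^2+\|\Delta_S-\Delta_s\|^2\big)\,ds+O(\ell).\tag{4}$$

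*Averaging over windows.* Let $\eta=\ell+1/T$, and let $\mathrm{av}$ denote the average over $t\in[0,T]$. Define
$$G(s)=\mathrm{av}\,\|\Delta_{t,s}\|^2,\qquad\Gamma(s)=\mathrm{av}\,\langle\Delta_{t,s},W_t\rangle.$$
For $s\le S\le1$ we have $W_{t+s}=W_t+O(\eta)$, and hence $\Delta_{t,S}-\Delta_{t,s}=\Delta_{t+s,S-s}+O(\eta)$. Shifting $t$ by at most one changes the average of a bounded function by $O(\eta)$. It follows that
$$\mathrm{av}\,\|\Delta_{t,S}-\Delta_{t,s}\|^2=G(S-s)+O(\eta),\qquad\Gamma(S)=\Gamma(s)+\Gamma(S-s)+O(\eta).$$

The bounded function $f(s)=\Gamma(s)-s\Gamma(1)$ thus satisfies $f(s)=\frac12f(2s)+O(\eta)$ for $s\le\frac12$, and $f(s)=-f(1-s)+O(\eta)$ for all $s$. So $\sup|f|\le\frac12\sup|f|+O(\eta)$, which gives $\Gamma(s)=s\Gamma(1)+O(\eta)$.

The average of Eq. 4 now reads
$$G(S)\le\gamma S+\int_0^SG(s)\,ds+O(\eta),\qquad\gamma:=1-2\Gamma(1)-\mathrm{av}\,\|W_t\|^2.$$
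Grönwall's inequality gives $G(1)\le(e-1)\gamma+O(\eta)$. Since $\Delta_{t,1}=V_t-W_t$, this is the claim. ∎

The following construction attains Lem. 8 in the limit. It returns exactly to $D_B$, so copies of it can be concatenated.

**Lemma 9 (Pump).** *Let $v\in\mathcal V$ with $\|v\|\le1$, and let $\delta>0$. There is an $N$ such that, for all sufficiently small $\ell$, there is an $(\ell^2/2)$-run of duration $N$ from $\mathrm{Id}$ whose endpoint $E$ is a $D_B$-preserving diffeomorphism of $\mathcal X$ with*
$$\|E-\mathrm{Id}-N\ell v\|\le\delta N\ell.$$

**Proof.** It suffices to prove the bound with $3\delta$. Choose finitely many disjoint open cubes, with closures in the interior of $\mathcal X$, and a field $c\xi$ such that $\|c\xi\|<1$ and $\|c\xi-v\|\le\delta$. Here, the number $c>0$ and the unit vector $\xi$ are constant on each cube, and $c\xi=0$ outside the union $Q$ of the cubes.

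*Step 1: a wave in one dimension.* Functions of $\zeta$ have period 4, and a bar denotes their mean. Let $\theta$ be $1-\kappa$ times a mollification, at scale $\kappa$, of the triangular wave that equals $|\zeta|-1$ on $[-2,2]$. Then $\bar\theta=0$ and $|\theta|,|\theta'|\le1-\kappa$. For $a\in[0,1]$, let
$$\nu(a,\zeta)=\frac{m(a)}{1+a\theta(\zeta)},$$
where $m(a)$ is chosen so that $\bar\nu=1$. By Jensen's inequality, $0<m(a)\le1$. Since $1/|\zeta|$ is not integrable, Fatou's lemma gives $m(1)\to0$ as $\kappa\to0$.

Let $q(a,\zeta)$ be the smooth solution of $\partial_a\nu+\partial_\zeta(\nu q)=0$ with $\bar q=0$. It exists because $\partial_a\nu$ has mean zero.

Take cutoffs $\psi\in C_c^\infty(0,1)$ and $a_0\in C_c^\infty(Q)$ with values in $[0,1]$. For $b\in\mathcal X$, set $a=a(t,b)=\psi(t/N)a_0(b)$ and
$$n(t,b,\zeta)=\nu(a,\zeta-t),\qquad\omega(t,b,\zeta)=-a\theta(\zeta-t)+(\partial_ta)\,q(a,\zeta-t).$$
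Since $\nu\cdot(1+a\theta)=m(a)$, we have
$$\partial_tn+\partial_\zeta(n\omega)=0,\qquad\bar\omega=0,\qquad\lambda(t,b):=\overline{n\omega}=1-m(a)+O(1/N).\tag{5}$$
Choose $\kappa$ small, then cutoffs that equal one outside small sets, and then $N$ large. This ensures that
$$|\partial_\zeta\omega|\le1-\frac\kappa2,\qquad\Big\|\frac1N\int_0^N\lambda c\xi\,dt-v\Big\|\le2\delta.\tag{6}$$
These choices are now fixed, and the constants below may depend on them.

Let $g$ be the periodic function that equals $\frac12(1-(\zeta-2)^2)$ on $[0,4]$. Then $g''=4\delta_0-1$, where $\delta_0$ is the Dirac mass, and $\overline{|g|}=\frac12$. Let $\chi\in C_c^\infty((0,N)\times Q)$ take values in $[0,1]$ and equal one on the support of $a$. Define
$$\Sigma(t,b,\zeta)=\frac{\chi(t,b)}4\int_0^4g(\zeta-\zeta')\,n(t,b,\zeta')\,d\zeta'.$$
This function is smooth. As $n=1$ wherever $a=0$, Eq. 5 gives
$$\partial_\zeta^2\Sigma=n-1,\qquad\overline{|\Sigma|}\le\tfrac12,\qquad\partial_t\partial_\zeta\Sigma+n\omega=\lambda.\tag{7}$$
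For the last identity, note that its left side is constant in $\zeta$ and has mean $\lambda$.

*Step 2: placing the wave in $\mathcal X$.* Let $u(t,\cdot)$ be the mean-zero solution of $\mathrm{div}(p(\lambda c\xi+\nabla u))=0$ with zero Neumann data. It is smooth in $(t,b)$, and $\lambda c\xi+\nabla u$ is the orthogonal projection of $\lambda c\xi$ onto $\mathcal V$. By Eq. 6,
$$\hat v:=\frac1N\int_0^N(\lambda c\xi+\nabla u)\,dt\quad\text{satisfies}\quad\|\hat v-v\|\le2\delta.\tag{8}$$

On $Q$, define the phase
$$\zeta(t,b)=\frac{\xi\cdot b}{c\ell}-\frac1c\int_0^t\partial_\xi u(r,b)\,dr,$$
and write $f^\ell(t,b)=f(t,b,\zeta(t,b))$. Fix a compact $K\subset Q$ outside which $\chi$ vanishes at all times. Outside $K$ we have $n^\ell=1$ and $\omega^\ell=\Sigma^\ell=0$.

The symbol $\mathcal O_k$ denotes a finite sum of terms $\ell^jf^\ell$, where $j\ge k$ and $f$ is smooth, independent of $\ell$ and zero for $b\notin K$. The spatial derivatives of order $i$ of such a sum are $O(\ell^{k-i})$.

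Let $\Omega$ be the mean-zero antiderivative of $\omega$ in $\zeta$. Define a density and an approximate potential by
$$p_t=p+\ell^2\partial_\xi^2(c^2p\,\Sigma^\ell),\qquad\varphi^0=\ell u+\ell^2c^2\Omega^\ell.$$
Then
$$p_t=p\,n^\ell+\mathcal O_1,\qquad\nabla\varphi^0=\ell(\nabla u+c\xi\,\omega^\ell)+\mathcal O_2,\qquad\nabla^2\varphi^0=(\partial_\zeta\omega)^\ell\,\xi\xi^\top+O(\ell).\tag{9}$$
For small $\ell$, $p_t$ is a probability density that is bounded above and below uniformly in $\ell$. Moreover, $p_0=p_N=p$.

For $d\in\mathcal C_*$, two integrations by parts give
$$\int d\,(p_t-p)\le\ell^2\int c^2p\,|\Sigma^\ell|=\ell^2\int c^2p\,\overline{|\Sigma|}+O(\ell^3)\le\frac{\ell^2}2.\tag{10}$$
The equality follows by translating $b$ by $sc\ell\xi$ in each cube and averaging over $s\in[0,4]$. The last inequality holds for small $\ell$, by Eq. 7 and $\|c\xi\|<1$.

Next, $\partial_tp_t+\mathrm{div}(p_t\nabla\varphi^0)=\mathrm{div}J$, where $J=\ell^2\xi\,\partial_\xi\partial_t(c^2p\,\Sigma^\ell)+p_t\nabla\varphi^0$. Put $z=\nabla u-\xi\,\partial_\xi u$. By Eqs. 7 and 9,
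$$
\begin{aligned}
J&=\ell p\big[c\xi\,\partial_t\partial_\zeta\Sigma-(n-1)\,\xi\,\partial_\xi u+n\nabla u+c\xi\,n\omega\big]^\ell+\mathcal O_2\\
&=\ell p\,(\lambda c\xi+\nabla u)+\ell p\,(n^\ell-1)\,z+\mathcal O_2.
\end{aligned}
$$
The first term has zero divergence. Since $z\perp\xi$, the second term equals, up to $\mathcal O_2$, the row-wise divergence of the matrix field
$$\ell^2c\,p\,(\partial_\zeta\Sigma)^\ell\,(z\xi^\top-\xi z^\top).$$
This matrix is antisymmetric, so its double divergence vanishes. We conclude that
$$\partial_tp_t+\mathrm{div}(p_t\nabla\varphi^0)=\mathrm{div}J_1,\qquad J_1=\mathcal O_2.$$

*Step 3: removing the error.* Let $\varphi^1$ be the mean-zero solution of $\mathrm{div}(p_t\nabla\varphi^1)=-\mathrm{div}J_1$ with zero Neumann data. It is smooth in $(t,b)$. The energy estimate and Poincaré's inequality give $\|\varphi^1\|_{H^1}=O(\ell^2)$.

The De Giorgi–Nash estimate (Gilbarg and Trudinger, 2001, Thm. 8.24) bounds an interior $C^\alpha$ norm of $\varphi^1$ by $C(\|\varphi^1\|_{L^2}+\sup|J_1|)$. Here $\alpha\in(0,1)$ and $C$ depend on the coefficient $p_t$ only through its upper and lower bounds. Thus $\|\varphi^1\|_{C^\alpha}=O(\ell^2)$ on a fixed neighborhood of $K$.

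For $b$ in a smaller fixed neighborhood of $K$, consider $x\mapsto\varphi^1(b+\ell x)-\varphi^1(b)$ on the unit ball. It has size $O(\ell^{2+\alpha})$. It solves a uniformly elliptic equation whose coefficient is bounded in $C^2$ and whose right side is $O(\ell^3)$ in $C^1$. By the interior Schauder estimate (ibid., Thm. 6.2), its first two derivatives at the origin are $O(\ell^{2+\alpha})$. Hence
$$|\varphi^1|=O(\ell^2),\qquad|\nabla\varphi^1|=O(\ell^{1+\alpha}),\qquad|\nabla^2\varphi^1|=O(\ell^\alpha).\tag{11}$$
Outside $K$, the equation is $\mathrm{div}(p\nabla\varphi^1)=0$, which does not depend on $\ell$. Local regularity for the Neumann problem bounds the $C^2$ norm, at a fixed distance from $K$, by $C\|\varphi^1\|_{H^1}$. So Eq. 11 holds on all of $\mathcal X$, uniformly in $t$.

Set $d_t=-\varphi^0-\varphi^1$. By Eqs. 6, 9 and 11, $d_t\in\mathcal C_*$ for small $\ell$. The field $-\nabla d_t$ is tangent to $\partial\mathcal X$, and $p_t$ solves its continuity equation exactly. Its flow $X_t$ therefore carries $p$ to $p_t$. By Eq. 10, it is an $(\ell^2/2)$-run, and $E=X_N$ preserves $D_B$.

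*Step 4: the displacement.* Every trajectory stays within $O(\ell)$ of its starting point $b$. Suppose first that $b$ lies in a small fixed neighborhood of $K$, so that the trajectory stays in one cube. By Eqs. 9 and 11, its phase $\zeta_t=\zeta(t,X_t(b))$ satisfies
$$\dot\zeta_t=\omega(t,b,\zeta_t)+O(\ell^\alpha).$$
By Grönwall's inequality on $[0,N]$, $\zeta_t$ is within $O(\ell^\alpha)$ of the solution $\hat\zeta_t$ of $\dot{\hat\zeta}=\omega(t,b,\hat\zeta)$ with the same initial value.

By Eq. 5, the flow of this scalar equation carries the uniform density to $n(t,b,\cdot)$, which is uniform again at time $N$. Its time-$N$ map is therefore a translation. The size of the translation is the mean displacement, $\int_0^N\lambda(t,b)\,dt$. Consequently,
$$E(b)-b=\ell\int_0^N\big(\nabla u(t,b)+c\xi\,\omega(t,b,\hat\zeta_t)\big)\,dt+O(\ell^{1+\alpha})=N\ell\,\hat v(b)+O(\ell^{1+\alpha}).$$
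The remaining trajectories avoid $K$, and the same formula holds for them with $\omega=\lambda=0$. Eq. 8 completes the proof. ∎

We call $(\Phi_\tau)_{0\le\tau\le L}$ a *path of length at most $L$* if:

- $\Phi_0=\mathrm{Id}$, and the maps $\Phi_\tau$ are uniformly bi-Lipschitz, $D_B$-preserving bijections of $\mathcal X$;
- $\tau\mapsto\Phi_\tau$ is piecewise $C^1$ into $L^2$, with $\|\dot\Phi_\tau\|\le1$.

**Lemma 10 (Following a Path).** *For every such path, every $\delta>0$ and all sufficiently small $\ell$, there is a concatenation of pumps, of duration at most $L/\ell$, that ends within $\delta$ of $\Phi_L$.*

**Proof.** Let $C_0$ be the bi-Lipschitz constant, and let $v_\tau=\dot\Phi_\tau\circ\Phi_\tau^{-1}$. Differentiating the constant $\mathbb E[d\circ\Phi_\tau]$ shows that $v_\tau\in\mathcal V$.

For a fixed $f\in L^2$, the map $X\mapsto f\circ X$ is $L^2$-continuous on $D_B$-preserving maps, as one sees by approximating $f$ by Lipschitz functions. Since
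$$\|v_\tau-v_\sigma\|\le\|\dot\Phi_\tau-\dot\Phi_\sigma\|+\|v_\sigma\circ\Phi_\sigma-v_\sigma\circ\Phi_\tau\|,$$
the map $\tau\mapsto v_\tau$ is piecewise continuous.

Split $[0,L]$ into finitely many intervals on which $v_\tau$ and $\dot\Phi_\tau$ vary by at most $\delta'$. For each interval, apply Lem. 9 with accuracy $\delta'$ to one of its fields $v_\tau$, and put $\sigma=N\ell$. Within the interval,
$$\|E\circ\Phi_\tau-\Phi_{\tau+\sigma}\|\le3\delta'\sigma.$$
For every $D_B$-preserving $X$, it follows that
$$\|\Phi_{\tau+\sigma}^{-1}\circ E\circ X-\Phi_\tau^{-1}\circ X\|=\|\Phi_{\tau+\sigma}^{-1}\circ E\circ\Phi_\tau-\mathrm{Id}\|\le3C_0\delta'\sigma.$$
Apply $E$ as many times as $\sigma$ fits in the interval. Skipping the remainder changes $\Phi_\tau^{-1}\circ X$ by at most $C_0\sigma$. Summing these errors, the final map $X$ satisfies
$$\|X-\Phi_L\|\le C_0\|\Phi_L^{-1}\circ X-\mathrm{Id}\|\le3C_0^2\delta'L+O(\ell).$$
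Take $\delta'$ small and then $\ell$ small. ∎

The same error estimate holds when successive pumps use different, sufficiently small, values of $\ell$. Each pump then advances $\tau$ by its own $N\ell$.

### A.2 Proof of Thm. 1

Part (a) follows from Lem. 7 and the triangle inequality.

For (b), divide the losses by $\beta_0$ and multiply the steps by $\beta_0$, so that $\beta_0=1$. Fix $j\le i$, and write $f(\theta)=F_{d_i}(h_\theta)$, $g=\nabla f(\theta_i)$ and $r_i=|\theta_i-\theta_j|^2$. Smoothness and $\eta_i\le1$ give
$$g\cdot(\theta_j-\theta_i)\le f(\theta_j)-f(\theta_i)+\frac{r_i}2,\qquad\frac{\eta_i|g|^2}2\le f(\theta_i)-f(\theta_{i+1}).$$
Therefore,
$$r_{i+1}\le(1+\eta_i)r_i+2\eta_i\big(f(\theta_j)-f(\theta_{i+1})\big)\le(1+\eta_i)r_i+4\eta_i\epsilon.$$
Over a block of steps of total size at most 2, the parameters thus move by at most $\sqrt{4(e^2-1)\epsilon}\le6\sqrt\epsilon$. The steps can be split into at most $1+\sum_i\eta_i$ such blocks. ∎

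### A.3 Proof of Thm. 2

(a) Fix $\delta\in(0,1)$ and take $E$ from Lem. 9. Apply it $k=\lfloor T/N\rfloor$ times and then idle. Since $E$ preserves $D_B$,
$$\Big\|E^k-\mathrm{Id}-N\ell\sum_{i<k}v\circ E^i\Big\|\le\delta\ell T.$$
Also, $\|E^i-\mathrm{Id}\|\le2\ell T\to0$, so $v\circ E^i\to v$ uniformly in $i\le k$. As $kN/T\to1$, the rescaled residual of $E^k$ is within $\delta+o(1)$ of $v$. Now let $\delta\to0$ sufficiently slowly.

(b) For $d\in\mathcal C_*$, Taylor's theorem and Thm. 1 give
$$|\langle\nabla d,h_T-\mathrm{Id}\rangle|\le\epsilon+\tfrac12\|h_T-\mathrm{Id}\|^2=o(\ell T).$$
Hence $v\in\mathcal V$. In the notation of Lem. 8, Lem. 7 gives $\|V_t\|\le3$ and
$$\frac1T\int_0^TV_t\,dt=\frac{h_T-\mathrm{Id}}{\ell T}+O(1/T).\tag{12}$$
Apply Lem. 8 to a time-independent incompressible field $w$. Then $W_t=w+O(\ell T)$, and in the limit we obtain $2\langle v,w\rangle-\|w\|^2\le1$. Letting $w\to v$ gives $\|v\|\le1$.

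(c) The lower bound follows from (a) with $\|v\|=1$. The upper bound follows from Lem. 8 with $w=0$, Eq. 12 and Jensen's inequality. ∎

### A.4 Proof of Thm. 3

The flow satisfies $\ddot\Phi_\tau=-\nabla P(\tau,\Phi_\tau)$. Since $w$ is orthogonal to gradients, $\|\dot\Phi_\tau\|=L$ is constant. Part (a) follows from Lem. 10, applied to $\tau\mapsto\Phi_{\tau/L}$, with $\delta\to0$ sufficiently slowly.

For (b), put $\Lambda=\ell T$, and consider a subsequence along which $\Lambda\to\Lambda_\infty\le L$. By adding idle time, we may assume that $\Lambda\ge L/2$. In particular, $T\to\infty$. Define
$$Z_\tau=\int_0^1h_{\tau T+s}\,ds.$$
This map takes values in $\mathcal X$, is within $O(\ell)$ of $h_{\tau T}$, and has $\dot Z_\tau=\Lambda V_{\tau T}$.

Apply Lem. 8 to $w/\Lambda$, multiply by $\Lambda^2$ and complete the square. With $c_1=1-1/(e-1)$, we get
$$\int_0^1\Big(\|\dot Z_\tau\|^2-c_1\|\dot Z_\tau-w(\tau,Z_\tau)\|^2\Big)d\tau\le\Lambda^2+o(1).\tag{13}$$

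Let $U_\tau=Z_\tau-\Phi_\tau$ and $I=\int_0^1\|\dot U_\tau\|^2d\tau$. The quantity $I$ is bounded, and $U_0,U_1\to0$. Wirtinger's inequality gives $\int_0^1\|U_\tau\|^2d\tau\le I/\pi^2+o(1)$. Since $w$ is $1$-Lipschitz, $\|\dot Z_\tau-w(\tau,Z_\tau)\|\le\|\dot U_\tau\|+\|U_\tau\|$. Therefore,
$$\int_0^1\|\dot Z_\tau-w(\tau,Z_\tau)\|^2d\tau\le(1+1/\pi)^2I+o(1).\tag{14}$$

The discrepancy bound gives $\mathbb E[P(\tau,Z_\tau)-P(\tau,\Phi_\tau)]=O(\ell)$. Taylor's theorem and $\beta(P)\le1$ then imply that $\langle\nabla P(\tau,\Phi_\tau),U_\tau\rangle\ge-\frac12\|U_\tau\|^2-O(\ell)$. Integrating by parts in $\tau$,
$$\int_0^1\|\dot Z_\tau\|^2d\tau=L^2+I+2\int_0^1\langle\nabla P(\tau,\Phi_\tau),U_\tau\rangle\,d\tau+o(1)\ge L^2+(1-\pi^{-2})I-o(1).\tag{15}$$

We have $1-\pi^{-2}-c_1(1+1/\pi)^2=0.172\ldots>1/6$. Eqs. 13–15 thus yield
$$L^2+I/6\le\Lambda^2+o(1).$$
Hence $\Lambda_\infty=L$, so no idle time was added, and $I\to0$. Finally, $\sup_\tau\|U_\tau\|\le\|U_0\|+\sqrt I\to0$. ∎

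### A.5 Proof of Thm. 4

By Lem. 10, it suffices to approximate $\Pi$ by endpoints of paths whose length is bounded in terms of $D_B$ alone. We use three known facts.

1. There is a bi-Lipschitz bijection $\Psi:[0,1]^M\to\mathcal X$ that carries Lebesgue measure to $D_B$. Indeed, a cube is mapped onto a ball by a bi-Lipschitz map with constant Jacobian (Griepentrog et al., 2008). The ball is diffeomorphic to $\mathcal X$, and any two smooth positive probability densities on $\mathcal X$ are related by a diffeomorphism (Dacorogna and Moser, 1990).
2. Every measure-preserving map of the cube is an $L^2$ limit of permutations of the $n^M$ cells of a grid, with $n\to\infty$ (Brenier and Gangbo, 2003).
3. Every permutation of this grid is a product of at most $2Mn$ rounds, each consisting of disjoint exchanges of adjacent cells (Alon et al., 1994).

To exchange two adjacent cells, rescale their union affinely so that two of its coordinates range over $[-1,1]^2$, with the common face at $x_1=0$. Consider the Hamiltonian field of
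$$H=(x_1^{2k}+x_2^{2k})^{1/k}.$$
It is smooth away from the origin and is bounded on $\{H\le1\}$, uniformly in $k$. Since $H$ is homogeneous of degree two, all nonzero orbits have the same period, namely the area of $\{H\le1\}$, which is at most 4. By symmetry, the half-period map is $(x_1,x_2)\mapsto(-x_1,-x_2)$.

Multiply the field by a cutoff in $H$, supported in $(0,1)$, and by a cutoff in the remaining coordinates. It is now smooth, divergence free and supported inside the two cells. For large $k$ and suitable cutoffs, its flow exchanges the cells, apart from an arbitrarily small fraction of their volume. In the original coordinates, this takes time at most 2 at speed $O(1/n)$.

The exchanges of one round can be performed simultaneously. By facts 2 and 3, $\Psi^{-1}\circ\Pi\circ\Psi$ is therefore approximated arbitrarily well by endpoints of piecewise autonomous smooth flows $\phi_\tau$ of length $O(M)$.

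Put $\Phi_\tau=\Psi\circ\phi_\tau\circ\Psi^{-1}$. On a piece with velocity field $w$, Rademacher's and Fubini's theorems give $\dot\Phi_\tau=(D\Psi\,w)\circ\phi_\tau\circ\Psi^{-1}$, which is continuous in $L^2$. After rescaling time, $\Phi_\tau$ is a path of length $O(M\,\mathrm{Lip}(\Psi))$. ∎

### A.6 Proof of Cor. 5

Part (a) follows from Thm. 1, since $\sum_{j\ge0}\sqrt{\epsilon(t+j)}\le\int_{t-1}^\infty\sqrt{\epsilon(s)}\,ds$.

For (b), let $(\Pi_k)$ be a sequence every tail of which is $L^2$-dense in the $D_B$-preserving maps. Suppose that the run has reached a $D_B$-preserving diffeomorphism $X$. Sec. A.5 provides a path that ends within $1/k$ of $\Pi_k\circ X^{-1}$.

Idle until $\epsilon(t)$ is small enough, and follow this path to accuracy $1/k$ as in Lem. 10. A pump of duration $N$ that starts at time $t$ uses $\ell=\sqrt{2\epsilon(t+N)}$, so it respects the bound on the discrepancy. Since the integral diverges, the advances $N\ell$ have a divergent sum, and each of the finitely many intervals is completed in finite time. The run is then within $2/k$ of $\Pi_k$, and we continue with $k+1$. ∎

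### A.7 Proof of Prop. 6

Use polar coordinates $(r,\vartheta)$. Let $\chi(r)$ be a fixed smooth cutoff that is zero for $r\le\frac12$ and one near $r=1$. For $a\in\mathbb C\cong\mathbb R^2$, set
$$d_a=\kappa n^{-2}\chi(r)\,\mathrm{Re}(\bar a\,e^{in\vartheta}),$$
where $\bar a$ is the complex conjugate. For a small absolute constant $\kappa>0$, we have $d_a\in\mathcal C_*$ whenever $|a|\le1$.

On the circle, $\nabla d_a$ is tangent to the circle, and $\mathbb E_{D_B}[d_a]=0$. With discriminator learning rate $\gamma$, descent-ascent reads
$$\dot\vartheta=\frac\kappa n\,\mathrm{Im}(\bar a\,e^{in\vartheta}),\qquad\dot a=\frac{\gamma\kappa}{n^2}\,\mathbb E[e^{in\vartheta}].$$

Take $a_t=e^{2i\kappa t}$ and put $\zeta=n\vartheta-2\kappa t$. The first equation becomes $\dot\zeta=-\kappa(2-\sin\zeta)$. It preserves the density $\sqrt3/(2-\sin\zeta)$, taken relative to the uniform distribution. Obtain $h_0$ from $y$ by rearranging each arc of length $2\pi/n$ monotonically to this density. Then $|h_0-y|\le2\pi/n$.

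Under this density, $\mathbb E[e^{i\zeta}]=i(2-\sqrt3)$. The second equation therefore holds with $\gamma=2n^2/(2-\sqrt3)$.

At every time, the density of $\vartheta$ is bounded, has mean one and has period $2\pi/n$. It thus equals $1+S''$ for a periodic function $S=O(n^{-2})$. A function in $\mathcal C_*$ has second derivative at most 2 along the circle, so the discrepancy is $O(n^{-2})$.

Finally, $\zeta$ decreases by $2\pi$ in each time interval of length $2\pi/(\sqrt3\kappa)$. Hence
$$\vartheta_t=\vartheta_0+\frac{(2-\sqrt3)\,\kappa t}{n}+O(1/n),$$
uniformly in $t$ and in the sample. ∎
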